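# Memory Capacity of Locally Trained Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of a random labelling a gated linear network learns when each neuron minimizes its own logarithmic loss. We consider networks of fixed depth and width of order $K$, with independent random gates. The effective number of parameters in a layer is, to leading order, $K^2$ times the gap between an arithmetic and a harmonic mean of its context sizes. If all neurons have equally many contexts, the gap vanishes. We then find the next term exactly: in deep layers, each context of each neuron is worth two parameters, although it has order $K$ weights. Such a network cannot memorize $K^{\alpha}$ labels for any $\alpha>1$. Removing the gate from one neuron lets it memorize $o(K^2)$ labels.

## 1. Introduction

In a gated linear network (GLN; Veness et al., 2017), every neuron predicts the target. A fixed gate assigns each example to a context, and in each context the neuron fits a logistic regression on the logits of the layer below. A layer of $K$ neurons has order $K^2$ weights. Yet these neurons solve nearly the same problem and pass on nearly the same prediction. How many of their weights does local learning put to use?

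We measure this by the fit to random labels. The answer depends on whether the neurons in a layer have the same number of contexts. If they do, as in the half-space networks of Veness et al. (2017, 2021), the network behaves as though it had only $O(K)$ parameters. The failure occurs for almost every labelling and at every fixed depth, and a single ungated neuron repairs it.

### 1.1 Related Work

#### 1.1.1 Gated networks

Veness et al. (2017) prove that local learning is universal in the limit of infinite depth and rich gates. Their proof compares a neuron with a shifted copy of one input, so it does not measure the value of the remaining weights. They also give one target, exclusive-or, that a GLN can represent but does not learn. Veness et al. (2021) study random labels experimentally and report a capacity comparable to that of a multilayer perceptron of the same size.

The capacity theorems we know for finite gated networks concern joint training. In particular, Fiat et al. (2019) show that one randomly gated layer fits $n$ labels with $\tilde O(n)$ weights; see also Li and Sompolinsky (2022). Memorizing by adding up label-correlated units with random gates is an idea of Daniely (2020) and Bubeck et al. (2020), and we use it in Theorem 3.

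#### 1.1.2 Combining predictions

Kearns et al. (2026) and Bateni et al. (2026) give worst-case bounds for networks of agents that regress on their parents' predictions. The constructions of Bateni et al. supply the current best prediction as an extra parent, which is the role our ungated neuron plays. The difficulty of separating forecasters' shared information from their private information is also well known (Palley and Soll, 2019). These works do not compute the capacity of a layered network.

#### 1.1.3 Likelihood ratios

We count parameters through the likelihood ratio, following Wilks (1938). High-dimensional versions of his theorem for logistic regression (Sur et al., 2019) concern features that have not been fitted to the labels. In a GLN, every feature above the base layer has been.

### 1.2 Contribution

For independent random gates and any fixed depth, we prove:

- an exact recursion for the fit of networks with equal context sizes, which is linear in the width (Theorem 1);
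- an exact formula for the quadratic term with arbitrary bounded context sizes (Theorem 2);
- that one ungated neuron, or a mixture of context sizes, lets local learning memorize $o(K^2)$ labels (Theorem 3).

### 1.3 Paper Outline

Section 2 describes the setting. Section 3 states and interprets the theorems. The proofs are in the appendices.

## 2. Gated Linear Networks on Random Data

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-ones vector, and $[v]$ for the diagonal matrix with diagonal $v$. Scalar functions act on vectors coordinatewise. A subscript $T$ selects the rows in a set $T$. Error terms for vectors and matrices are measured in norm.

Limits are taken as $K\to\infty$, and $\tilde O$ hides powers of $\log K$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(K^{-p})$ for every $p$.

### 2.2 Model

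There are $n$ examples, where $\log n/\log K\to\alpha\in(1,\infty)$. The side information of each example is a uniformly random bit string. The labels $y\in\{-1,1\}^n$ are independent fair signs.

The network has layers $0,\dots,L$, with $L$ fixed. Layer $i$ has a bias and $K_i$ other units, where $K_i/K\to\kappa_i\in(0,\infty)$. Each base predictor reads one bit and outputs the logit $\pm1$. Neuron $(i,k)$ is gated by a bounded number of bits, so its number of contexts $C_{ik}$ is a bounded power of two. Different units read different bits.

These are the composed skip-gram contexts of Veness et al. (2017). Random hash functions give the same distribution of gates, as do central half-spaces with orthogonal normals on standard Gaussian inputs. A neuron with $C_{ik}=1$ is *ungated*. Two ungated neurons in a layer would be identical, so we allow at most one.

### 2.3 Learning

Represent a predictor by the vector $v\in\mathbb R^n$ of half its logits. Its *deviance* is

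$$D(v)=2\sum_{t=1}^n\big(y_tv_t-\log\cosh v_t\big),\tag{1}$$

and its average logarithmic loss is $\log2-D(v)/2n$.

Let $V_i$ be the span of $\mathbf 1$ and the outputs of layer $i$. For each of its contexts, a neuron in layer $i$ chooses the $v\in V_{i-1}$ that maximizes the part of (1) belonging to that context. It outputs $v_t$ on those examples. If there is no maximizer it outputs zero; in our theorems this has vanishing probability.

These layerwise fits are the limits of no-regret online learning in Veness et al. (2017, Theorem 1), when the stream is sampled from the $n$ examples and the weight space contains the maximizers.

Our object of study is

$$D_i=\sup_{v\in V_i}D(v),$$

the deviance of an ungated output neuron placed on top of layer $i$. Logistic regression on $m$ fixed features has deviance about $m$, so $D_i$ is an effective number of parameters. Memorization means that $D_i/n\to2\log2$.

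## 3. Memory Capacity of Gated Linear Networks

**Theorem 1 (Equal context sizes).** *Suppose every neuron in layer $i$ has the same fixed number $C_i\ge2$ of contexts. Then for every $\alpha>1$, $D_i/K\to d_i$ in probability, where $d_0=\kappa_0$ and*

$$d_i=\frac{\big(d_{i-1}+(C_i-1)\kappa_{i-1}\big)^2}{d_{i-1}}+2\kappa_i.\tag{2}$$

*Moreover, there is a constant $b$ such that, with probability tending to one, every learned weight vector has norm at most $b$.*

For general context sizes, let $A_i$ and $H_i$ be the arithmetic and harmonic means of the numbers $C_{ik}-1$, $1\le k\le K_i$. If layer $i$ has an ungated neuron, then $H_i=0$.

**Theorem 2 (General context sizes).** *If $\alpha>2$, then*

$$D_L=\sum_{i=1}^LK_{i-1}K_i\,(A_i-H_i)+o_P(K^2).$$

**Theorem 3 (Memorization).** *Let $L=1$ and $n=o(K^2)$.*

1. *If $\liminf(A_1-H_1)>0$, then $D_1/n\to2\log2$ in probability.*
2. *If all neurons have $C\ge2$ contexts, then there exist weights in $[-1,1]$, for the hidden and output neurons, whose average loss tends to zero in probability.*

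Theorems 1, 2 and 3 are proved in Appendices D, E and F.

**Interpretation.** Take equal widths $K$ and $C$ contexts throughout. For $C=2$, the first deviances are asymptotic to $K$, $6K$ and $61K/6$. In general (2) reads

$$d_i=d_{i-1}+2C+(C-1)^2/d_{i-1},$$

so $d_L=2CL+O(\log L)$. A neuron with $C(K+1)$ weights is eventually worth $2C$ parameters.

For a concrete comparison, let $n=K^{3/2}$. At every fixed depth the average loss tends to $\log2$, the loss of guessing. If one neuron of the first layer loses its gate, the average loss of the next ungated neuron tends to zero. The same happens if half the neurons have two contexts and half have four.

**Intuition.** The following idealized calculation is not used as a proof. Let $g$ be the best fit in $V_{i-1}$ and $G=\|g\|^2$. Neuron $k$ outputs $g+h_k$, where $h_k$ is what its gate adds. Pretend that the loss is quadratic and that these vectors are orthogonal, and put $\gamma_k=\|h_k\|^2$.

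The next layer would like to form $g+\sum_kh_k$, but every $h_k$ comes with a copy of $g$. Projecting onto the span of the outputs gives deviance

$$G+\sum_k\gamma_k-\frac{(K_i-1)^2}{1/G+\sum_k1/\gamma_k}.$$

Each $\gamma_k$ is roughly chi-squared with $(C_{ik}-1)K_{i-1}$ degrees of freedom. Substituting the means gives Theorem 2. When the means are equal, the quadratic terms cancel, and the chi-squared fluctuations supply the term $2\kappa_i$ in (2).

The difficulty is that this cancellation is delicate. For $n\ll K^2$ the vectors $h_k$ have a substantial common mean, and the error of the quadratic approximation, summed over the neurons, can exceed the answer. The proof controls that error in operator norm.

**Remark 4 (The price of locality).** Theorems 1 and 3(2) concern the same architecture. It can represent almost every labelling of $o(K^2)$ points, while local learning fails on almost every labelling of $K^{1.01}$ points. The gap between capacity and effective capacity is therefore typical in this model, and needs no symmetry of the kind found in exclusive-or.

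**Remark 5 (Scope).** The depth is fixed before the width grows, and the gates are independent and balanced. The experiments of Veness et al. (2021) use correlated half-spaces with random offsets and a finite learning rate, so our theorems do not apply to them directly.

## 4. Conclusion

On random data, the capacity that local learning extracts from a layer is governed by the gap between two means of its context sizes. Equal context sizes lose a factor of order $K$, and one ungated neuron recovers it. We have not determined whether (2) persists for correlated gates or for depth growing with the width.

## References

M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam. Optimal networks for agentic information aggregation. arXiv:2609.35537, 2026.

S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33, 2005.

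S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.

A. Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv:2003.12895, 2020.

J. Fiat, E. Malach and S. Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032, 2019.

M. Kearns, A. Roth and E. Ryu. Networked information aggregation via machine learning. *SODA*, 2026.

Q. Li and H. Sompolinsky. Globally gated deep linear networks. *NeurIPS*, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Palley and J. Soll. Extracting the wisdom of crowds when information is shared. *Management Science*, 65, 2019.

P. Sur, Y. Chen and E. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields*, 175, 2019.

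J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

J. Veness, T. Lattimore, A. Bhoopchand, A. Grabska-Barwinska, C. Mattern and P. Toth. Online learning with gated linear networks. arXiv:1712.01897, 2017.

J. Veness, T. Lattimore, D. Budden, et al. Gated linear networks. *AAAI*, 2021.

S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics*, 9, 1938.

## Appendix A. Concentration and Regular Subspaces

We use four standard facts.

**(T1)** (Boucheron et al., 2005, Theorem 2.) Let $Z$ be a function of independent variables $c=(c_1,\dots,c_n)$. Obtain $c^{(t)}$ by resampling $c_t$, and put $\Delta_tZ=Z(c^{(t)})-Z(c)$. For $q\ge2$,

$$\|Z-\mathbb EZ\|_{L^q}\le4\sqrt q\,\Big\|\Big(\sum_t(\Delta_tZ)^2\Big)^{1/2}\Big\|_{L^q}.$$

**(T2)** (Matrix Bernstein; Tropp, 2012.) Independent centred symmetric $d\times d$ matrices with $\|Y_k\|\le R$ and $\|\sum_k\mathbb EY_k^2\|\le v$ satisfy

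$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

This applies to vectors by symmetric dilation. Truncation gives the following consequence. Suppose a matrix has $O(K)$ independent columns $Z_k\in\mathbb R^n$, with $\|\mathbb EZ_kZ_k^\top\|=\tilde O(\beta^2)$ and $\|Z_k\|=\tilde O(\beta\sqrt K)$ w.h.p. Then its norm is $\tilde O(\beta\sqrt K)$ w.h.p.

**(T3)** (O'Donnell, 2014, Theorem 9.21.) A polynomial $Z$ of degree two in independent fair signs has $\|Z\|_{L^q}\le q\|Z\|_{L^2}$ for $q\ge2$.

**(T4)** Let $Y$ be an $n\times O(K)$ matrix with independent centred entries bounded by $\beta$. For $N\ge K$,

$$\mathbb E\max_{|T|\le N}\|Y_T\|=O(\beta\sqrt{N\log n}).$$

This is Hoeffding's inequality applied over nets of size $e^{O(N\log n)}$.

From now on $N=K$, except that $N=K^2$ for Theorem 2. Put $\varepsilon=\sqrt{N/n}$. In both cases $\tilde O(\varepsilon)=o(1)$.

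**Definition 6.** Let $V\ni\mathbf 1$ be a subspace of dimension $m=\Theta(K)$ with orthogonal projector $P$. Put $\lambda_t=P_{tt}$ and $\lambda_*=\max_t\lambda_t$. We call $V$ *regular* for $y$ if:

- **(R1)** $\lambda_*=\tilde O(K/n)$;
- **(R2)** $\|v_T\|\le\tilde O(\varepsilon)\|v\|$ for all $v\in V$ and $|T|\le N$;
- **(R3)** $\Omega(K)\le\|Py\|^2\le O(N)$ and $\langle y,\mathbf 1\rangle=\tilde O(\sqrt n)$.

Note that $|v_t|\le\sqrt{\lambda_t}\|v\|$ for $v\in V$. In Appendices A–C we fix $y$ and a regular $V$. All estimates are uniform given the implied constants in Definition 6, so they can later be applied conditionally on earlier layers.

**Lemma 7.**

*(a) If $u\in\mathbb R^n$ and $\|u\|^2=\tilde O(N)$, then $\|[\tanh u]P\|=\tilde O(\varepsilon)$.*

*(b) $D$ has a unique maximizer $g$ on $V$. Put $G=\|g\|^2$ and $r=y-\tanh g$. Then $Pr=0$ and*

$$\|g-Py\|+\|y-g-r\|=\tilde O(\varepsilon)\sqrt G,\qquad D(g)=(1+o(1))G.$$

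**Proof.** (a) Sort the coordinates by decreasing $|u_t|$ and cut them into blocks $T_1,T_2,\dots$ of size $N$. We have $\tanh^2u_t\le1$ on $T_1$ and $\tanh^2u_t\le\|u_{T_j}\|^2/N$ on $T_{j+1}$. By (R2), every $v\in V$ satisfies

$$\|[\tanh u]v\|^2\le\tilde O(\varepsilon^2)(1+\|u\|^2/N)\|v\|^2.$$

(b) The map $u\mapsto Py+P(u-\tanh u)$ on $V$ has derivative $P[\tanh u]^2P$. By (a), it is an $\tilde O(\varepsilon^2)$-contraction of the ball of radius $2\|Py\|$. Its fixed point $g$ is a stationary point of the strictly concave function $D$, and $\|g-Py\|=\tilde O(\varepsilon^2)\sqrt G$. The remaining claims follow from (a) and the inequalities

$$|x-\tanh x|\le|x\tanh x|,\qquad0\le x^2-2\log\cosh x\le x^2\tanh^2x.\qquad\blacksquare$$

## Appendix B. A Single Neuron

Consider a neuron with input space $V$ and $C\ge2$ contexts. The contexts $c_1,\dots,c_n$ of the examples are independent uniform bit strings. Let $I_a$ be the diagonal projector onto $\{t:c_t=a\}$, and put $\nu=(C-1)m$.

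The linearized correction to $g$ in context $a$ is $u_a^0=CPI_ar$. For a nonconstant parity $\chi$ of the gating bits, put $s_\chi=(\chi(c_t))_t$. These $C-1$ vectors are uniform on $\{-1,1\}^n$ and pairwise independent. Since $Pr=0$,

$$h^0:=\sum_aI_au_a^0=\sum_\chi[s_\chi]P[s_\chi]r.\tag{3}$$

**Lemma 8.** *There is a vector $h=h(c)$ such that the neuron outputs $g+h$ w.h.p., and the following hold.*

*(a) Always $\|h-h^0\|=\tilde O(\varepsilon\sqrt K)$. Also $\|\operatorname{Cov}(h-h^0)\|=\tilde O(\varepsilon^2)$.*

*(b) $\langle r,h\rangle$ has mean $(1+o(1))\nu$, variance $(2+o(1))\nu$ and fourth central moment $\tilde O(K^2)$. W.h.p. $\|h^0\|^2=(1+o(1))\nu$, and the fit in each context is within $O(\sqrt K)$ of $g$.*

*(c) W.h.p. $\|h-\mathbb Eh\|_\infty=\tilde O(\sqrt{K/n})$.*

*(d) We have*

$$\mathbb Eh=(C-1)(I-P)[\lambda]y+\tilde O(\varepsilon K/\sqrt n).$$

*In particular $\|\mathbb Eh\|=\tilde O(K/\sqrt n)$. If $N=K^2$, then also $\|\mathbb Eh\|_\infty=\tilde O(\sqrt{K/n})$.*

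**Proof.**

**Construction.** Call $c$ *good* if, for all $a$,

$$\|CPI_aP-P\|\le\sqrt{\lambda_*}\log^3K,\qquad\|u_a^0\|\le\sqrt K\log^3K.$$

Apply (T2) with $R,v=O(\lambda_*)$ for the first condition, and with $R=O(1)$, $v=O(K)$ for the second. Outside an event of probability $\exp(-\log^5K)$, the vector $c$ and all vectors differing from it in one place are good.

Every quantity below is bounded by a power of $K$. The exceptional event therefore contributes less than any inverse power of $K$ to $L^q$ norms with $q\le\log^2K$, and we omit it from such estimates.

For good $c$, define on $V$

$$\Psi(u)=u+CPI_a\big(y-\tanh(g+u)\big).$$

Then $\Psi(0)=u_a^0$. The derivative of $\Psi$ is

$$P-CPI_aP+CPI_a[\tanh(g+u)]^2P.$$

By Lemma 7(a), it has norm $\tilde O(\varepsilon)$ on the ball of radius $2\sqrt K\log^3K$. So $\Psi$ has a fixed point $u_a$ in this ball, and $\rho_a=u_a-u_a^0$ has norm $\tilde O(\varepsilon\sqrt K)$. By strict concavity, $g+u_a$ is the unique fit in context $a$.

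For $c$ not good, put $u_a=u_a^0$ and $\rho_a=0$. Define $h=\sum_aI_au_a$. The construction is symmetric in the contexts and $\mathbb Eu_a^0=0$. Hence $\bar u=\mathbb Eu_a=\mathbb E\rho_a\in V$ does not depend on $a$.

**Sensitivity.** Suppose $c$ and its neighbours are good, and fix $a$. Let $J$ be the matrix with columns $J_t=\Delta_tu_a$. Put $v=g+u_a$ and $\theta_t=\Delta_t\mathbb 1\{c_t=a\}$, and let $e_t$ be the $t$th basis vector. Subtracting the stationarity equations for $c$ and $c^{(t)}$ gives

$$CPI_a\big(\tanh(v+J_t)-\tanh v\big)=C\theta_t\big(y_t-\tanh(v_t+J_{tt})\big)Pe_t.$$

Since $\Psi$ is an $o(1)$-contraction, the left side has norm at least $\|J_t\|/2$. Thus $\|J_t\|=O(\sqrt{\lambda_t})$ and $|J_{tt}|=O(\lambda_t)$. Taylor expansion now yields

$$CPI_a[1-\tanh^2v]P\,J=CP[\theta][y-\tanh v]+PE,$$

where $|E_{jt}|=O(J_{jt}^2+\lambda_*\mathbb 1\{j=t\})$.

The matrix $(J_{jt}^2)$ has column sums $O(\lambda_*)$. Its row sums are $\|J^\top Pe_j\|^2\le\lambda_*\|J\|^2$. By the Schur test, $\|E\|=O(\lambda_*)(1+\|J\|)$.

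The operator multiplying $J$ is $P+\tilde O(\varepsilon)$, so $\|J\|=O(1)$. Lemma 7(a) then gives $J=CP[\theta][r]+\tilde O(\varepsilon)$. The columns of $CP[\theta][r]$ are exactly $\Delta_tu_a^0$. We have proved the operator norm bounds

$$\|(\Delta_tu_a^0)_t\|=O(1),\qquad\|(\Delta_t\rho_a)_t\|=\tilde O(\varepsilon).\tag{4}$$

The second matrix has rank at most $m$, so

$$\sum_t\|\Delta_t\rho_a\|^2=\tilde O(\varepsilon^2K).\tag{5}$$

**Part (a).** The norm bound follows from that for $\rho_a$. For a unit vector $w$,

$$\Delta_t\langle w,h-h^0\rangle=\sum_a\langle I_aw,\Delta_t\rho_a\rangle+w_t\big(\rho_{a'}(c^{(t)})-\rho_{a''}(c^{(t)})\big)_t,$$

where $a'$ and $a''$ are the new and old contexts of example $t$. By (4), the squares of the first terms sum to $\tilde O(\varepsilon^2)$.

For each of the boundedly many fixed pairs $(a',a'')$, the variable $(\rho_{a'}-\rho_{a''})_t$ has mean zero. Its variance is $\tilde O(\varepsilon^2)$ by (4) and (T1). So the squares of the second terms have expected sum $\tilde O(\varepsilon^2)$. Now (T1) bounds the covariance.

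**Part (b).** By (3), $\langle r,h^0\rangle=\sum_\chi s_\chi^\top Ms_\chi$ with $M=[r]P[r]$. By Lemma 7(a), $M$ differs from the projector $[y]P[y]$ by a matrix of rank at most $2m$ and norm $\tilde O(\varepsilon)$. Its trace and squared Frobenius norm are therefore both $(1+o(1))m$. Also $\sum_tM_{tt}^2=O(\lambda_*m)=o(m)$.

Each quadratic form has mean $\operatorname{tr}M$ and variance $2\sum_{j\ne t}M_{jt}^2$. By pairwise independence, $\langle r,h^0\rangle$ has mean $(1+o(1))\nu$ and variance $(2+o(1))\nu$.

Next,

$$\langle r,h^0\rangle=\frac1C\sum_a\|u_a^0\|^2,\qquad\langle r,h-h^0\rangle=\frac1C\sum_a\langle u_a^0,\rho_a\rangle=\tilde O(\varepsilon K).$$

Use the product rule

$$\Delta_t\langle u,\rho\rangle=\langle\Delta_tu,\rho\rangle+\langle u,\Delta_t\rho\rangle+\langle\Delta_tu,\Delta_t\rho\rangle.$$

By (4) and (5), the squared increments of these two variables sum to $\tilde O(K)$ and $\tilde O(\varepsilon^2K)$ respectively. Hence (T1) gives the stated moments of $\langle r,h\rangle$.

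With $q=\log^2K$, it also gives $\langle r,h^0\rangle=(1+o(1))\nu$ w.h.p., so $\|u_a\|=O(\sqrt K)$. For good $c$,

$$\|h^0\|^2=\sum_a\langle u_a^0,PI_aPu_a^0\rangle=(1+o(1))\langle r,h^0\rangle.$$

**Part (c).** The $t$th coordinate of $u_a$ is $\langle Pe_t,u_a\rangle$, and $h_t$ is one of these $C$ numbers. By (4) and (T1),

$$\|h_t-\bar u_t\|_{L^q}=O(\sqrt{q\lambda_*})\qquad(2\le q\le\log^2K).\tag{6}$$

Markov's inequality and a union bound give (c).

**Part (d).** Put $\bar h=\mathbb Eh$ and $\eta=\varepsilon K/\sqrt n$. By (3),

$$\mathbb Eh^0=(C-1)[\lambda]r=(C-1)[\lambda]y+\tilde O(\eta),$$

since $\|r-y\|\le\sqrt G$. As $c^{(t)}$ is independent of $c_t$,

$$\mathbb E(h-h^0)_t-\bar u_t=-\sum_a\mathbb E\big[\mathbb 1\{c_t=a\}(\Delta_t\rho_a)_t\big].$$

We have $|(\Delta_t\rho_a)_t|\le\sqrt{\lambda_*}\|\Delta_t\rho_a\|$. So (5) gives

$$\bar h=\bar u+(C-1)[\lambda]y+\tilde O(\eta).\tag{7}$$

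This identifies $(I-P)\bar h$ and shows that its norm is $\tilde O(K/\sqrt n)$.

It remains to bound $P\bar h$. For good $c$, summing the stationarity equations over the contexts gives $P\tanh(g+h)=P\tanh g$. Take expectations and expand around $g+\bar h$, whose squared norm is $\tilde O(N)$. By (6) and $|\tanh''x|\le2|x|$, the remainder in coordinate $t$ is

$$O\big(\lambda_*|g_t+\bar h_t|+\lambda_*^{3/2}\big).$$

Therefore $P(\tanh(g+\bar h)-\tanh g)=\tilde O(\eta)$. Applying Lemma 7(a) along the segment from $g$ to $g+\bar h$, the left side equals $P\bar h+\tilde O(\varepsilon)\|\bar h\|$. Together with the bound on $(I-P)\bar h$, this gives $P\bar h=\tilde O(\eta)$, as required.

Finally, if $N=K^2$, then (7) gives $\|\bar u\|=\tilde O(K/\sqrt n)\le1$. Hence $|\bar u_t|\le\sqrt{\lambda_*}$, and (6) bounds $|\bar h_t|$. $\blacksquare$

## Appendix C. A Single Layer

Take $O(K)$ gated neurons with input space $V$ and independent contexts. Let $h_k$ and $\nu_k$ be as in Lemma 8, and let $X$ have columns $h_k-\mathbb Eh_k$.

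**Lemma 9.** *With probability tending to one:*

*(a) $X^\top X=\operatorname{diag}(\nu_k)+o(K)$ and $\|PX\|=o(\sqrt K)$;*

*(b) all entries of $X$ are $\tilde O(\sqrt{K/n})$, and $\|X_T\|=\tilde O(\varepsilon\sqrt K)$ for all $|T|\le N$.*

**Proof.** The entry bound is Lemma 8(c). Let $X^0$ have columns $X_k^0=h_k^0-\mathbb Eh_k^0$. By Lemma 8(a) and (T2), $\|X-X^0\|=\tilde O(\varepsilon\sqrt K)$ w.h.p. It suffices to prove the other claims for $X^0$.

(a) By Lemma 8(b) and $\|\mathbb Eh_k^0\|=o(\sqrt K)$, we have $\|X_k^0\|^2=(1+o(1))\nu_k$ w.h.p.

For a unit vector $w$, (3) writes $\langle w,X_k^0\rangle$ as a bounded sum of centred quadratic forms with matrix $[w]P[r]$. This matrix has Frobenius norm at most $2\sqrt{\lambda_*}$. So the variable has variance $O(\lambda_*)$, and by (T3) it is $\tilde O(\sqrt{\lambda_*})$ w.h.p. For any fixed projector $Q$ of rank $O(K)$, (T2) now gives, w.h.p.,

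$$\|X^0\|=\tilde O(\sqrt K),\qquad\|QX^0\|=\tilde O(\sqrt{\lambda_*K}).$$

Taking $Q=P$ proves the second claim.

Given two disjoint sets of columns, condition on the first and let $Q$ project onto its span. The corresponding off-diagonal block of $X^{0\top}X^0$ then has norm $\tilde O(K\sqrt{\lambda_*})$ w.h.p. Repeatedly halving the set of columns writes the whole off-diagonal part as a sum of $O(\log K)$ matrices. In each of them, such blocks occupy disjoint rows and columns. The off-diagonal part therefore has norm $o(K)$.

(b) By (3), $X^0$ is a bounded sum of matrices whose nonzero columns have entries

$$s_{kt}\sum_{j\ne t}P_{tj}r_js_{kj},$$

with all signs $s_{kt}$ independent. For a uniformly random $S\subseteq\{1,\dots,n\}$, such a matrix equals $4\mathbb E_SY^S$, where

$$Y^S_{tk}=\mathbb 1\{t\in S\}\,s_{kt}\sum_{j\notin S}P_{tj}r_js_{kj}.$$

Given $S$ and the signs outside $S$, these entries are independent and centred, with fixed absolute values. The largest absolute value has expectation $\tilde O(\sqrt{\lambda_*})$, by Hoeffding's inequality. So (T4) and Jensen's inequality give

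$$\mathbb E\max_{|T|\le N}\|X_T^0\|=\tilde O(\sqrt{\lambda_*N})=\tilde O(\varepsilon\sqrt K).$$

Markov's inequality finishes the proof, at the cost of one more logarithm. $\blacksquare$

## Appendix D. Proof of Theorem 1

Statements in the remaining appendices hold with probability tending to one.

Call an $n\times O(K)$ matrix $B$ a *frame* if $B^\top B=I+o(1)$, its rows have squared norm $\tilde O(K/n)$, and $\|B_T\|=\tilde O(\varepsilon)$ for all $|T|\le N$. For every subspace $\mathcal S$ of coefficients, $B\mathcal S$ then satisfies (R1) and (R2). Moreover, the orthogonal projectors obey

$$\|P_{B\mathcal S}\,v\|=\max_{0\ne w\in\mathcal S}\frac{\langle w,B^\top v\rangle}{\|Bw\|}=(1+o(1))\|P_{\mathcal S}B^\top v\|.\tag{8}$$

**Base layer.** Let $B$ consist of $\mathbf 1$ and the base sign vectors, divided by $\sqrt n$. By (T2) and (T4), it is a frame for either value of $N$. Each row has squared norm $m/n$, so

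$$\lambda_t=(1+o(1))\,m/n\quad\text{uniformly in }t.\tag{9}$$

Given $B$, the variable $\|Py\|^2$ has mean $m$ and variance at most $2m$. Thus $V_0$ is regular, and Lemma 7 gives $D_0=(1+o(1))K_0$.

**Induction.** Let $N=K$ and suppose that $V=V_{i-1}$ is regular, with $m=K_{i-1}+1$. The neurons of layer $i$ share the value $\nu=(C_i-1)m$ and the mean $\bar h$. Their average output is

$$p=g+\bar h+X\mathbf 1/K_i.$$

Let the columns of $R$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{K_i}$. The differences of the outputs span the range of $XR$. Hence $V_i$ is the range of

$$B=\big(\mathbf 1/\sqrt n,\ \ p/\sqrt G,\ \ XR/\sqrt\nu\big).$$

We check that $B$ is a frame. By (R3) and Lemmas 7–9,

$$G=\Theta(K),\qquad\frac{\langle\mathbf 1,g\rangle}{\sqrt n}=o(\sqrt G),\qquad\|\bar h\|=\tilde O(\varepsilon\sqrt K),\qquad\frac{\|X\mathbf 1\|}{K_i}=O(1).$$

In particular $p=g+o(\sqrt G)$, and Lemma 9(a) gives $B^\top B=I+o(1)$. The row and subset bounds hold for $g/\sqrt G$ by regularity, and for the terms involving $X$ by Lemma 9(b). They hold for $\bar h/\sqrt G$ because its norm is $\tilde O(\sqrt{K/n})$.

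Now compute the three blocks of $B^\top(g+r)$.

- The first is $o(\sqrt K)$, since $r\perp V$.
- The second is $(G+\nu+o(K))/\sqrt G$. Indeed, $\langle p,g\rangle=(1+o(1))G$, and $\langle p,r\rangle$ is the average of the variables $\langle r,h_k\rangle$.
- For the third, $\|X^\top g\|=o(K)$ by Lemma 9(a). Also, $\|R^\top X^\top r\|^2$ is the sum of squared deviations of the independent variables $\langle r,h_k\rangle$ from their average. By Lemma 8(b) and Chebyshev's inequality, it equals $(2+o(1))\nu K_i$.

Since $y=g+r+o(\sqrt K)$, (8) gives

$$\|P_{V_i}y\|^2=\frac{(G+\nu)^2}{G}+2K_i+o(K).$$

So $V_i$ is regular and has dimension $K_i+1$. Lemma 7 turns this identity into (2).

**Weights.** By Lemmas 7 and 8(b), every fit from $V_i$ has norm $O(\sqrt K)$, and so does its coefficient vector in $B$. The vector $p$ is an average of the outputs, and $XR$ is the output matrix times $R$. Since $G$ and $\nu$ are $\Theta(K)$, the weight vector has norm $O(1)$. For fits from $V_0$, the base frame gives norm $O(\sqrt{K/n})$. $\blacksquare$

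## Appendix E. Proof of Theorem 2

Let $N=K^2$, so that $\varepsilon=K/\sqrt n$. The base layer was treated in Appendix D. Suppose that $V=V_{i-1}$ is regular, with $m=K_{i-1}+1$.

Let $Y$ have as columns the vectors $h_k$ of the gated neurons in layer $i$. By Lemma 8(d), $Y-X$ has norm $\tilde O(\varepsilon\sqrt K)$ and entries $\tilde O(\sqrt{K/n})$. So Lemma 9 also holds for $Y$. As before $\langle\mathbf 1,g\rangle=o(\sqrt{nG})$, and therefore

$$B=\big(\mathbf 1/\sqrt n,\ \ g/\sqrt G,\ \ (h_k/\sqrt{\nu_k})_k\big)$$

is a frame. By Lemmas 8(b) and 9(a), together with $G=O(K^2)$,

$$B^\top(g+r)=\beta+o(K),\qquad\beta=\big(0,\sqrt G,(\sqrt{\nu_k})_k\big).$$

Also $y=g+r+o(K)$ and $\|\beta\|^2=G+mK_iA_i$.

If the layer has an ungated neuron, that neuron outputs $g$, and $V_i$ is the whole range of $B$. By (8),

$$\|P_{V_i}y\|^2=G+mK_iA_i+o(K^2).$$

Otherwise $V_i=B\omega^\perp$, where $\omega=(0,-1/\sqrt G,(1/\sqrt{\nu_k})_k)$. Here

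$$\langle\beta,\omega\rangle=K_i-1,\qquad\|\omega\|^2=\frac1G+\frac{K_i}{mH_i}.$$

Since $1/G=O(1/K)$ and $K_i/(mH_i)=\Theta(1)$, subtracting the component along $\omega$ gives

$$\|P_{V_i}y\|^2=G+mK_i(A_i-H_i)+o(K^2).\tag{10}$$

With $H_i=0$, this formula covers the first case too.

It remains to check the lower bound in (R3). An output $v=g+h_k$ has norm $O(\sqrt G)$. Its neuron could have chosen $g$ in every context, so

$$\langle y,v\rangle\ge D(v)/2\ge D(g)/2.$$

Hence $\|P_{V_i}y\|^2=\Omega(G)=\Omega(K)$, and $V_i$ is regular of dimension $K_i+1$. Apply Lemma 7 and sum (10) over the layers. $\blacksquare$

## Appendix F. Proof of Theorem 3

Let $N=K$, $V=V_0$ and $a_k=C_{1k}-1$. Put $h_k=0$ for an ungated neuron. By Lemma 8(d), (9) and $\|Py\|=o(\sqrt n)$,

$$\frac nm\,\mathbb Eh_k=a_ky+o(\sqrt n).$$

Suppose that deterministic coefficients $w_k$ satisfy $\sum_kw_ka_k=1$, with $|w_k|=O(1/K)$ for gated neurons. Put

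$$v=\frac nm\sum_kw_kh_k.$$

Then $\mathbb Ev=y+o(\sqrt n)$. The $h_k$ are independent, and $\mathbb E\|h_k\|^2=O(K)$ by Lemma 8. Thus

$$\mathbb E\|v-\mathbb Ev\|^2=O(n^2/K^2)=o(n),$$

and $\|v-y\|=o_P(\sqrt n)$. The average loss of $\tau v$ is

$$\frac1n\sum_t\log\big(1+e^{-2\tau y_tv_t}\big)\le e^{-2\tau}+\frac{2\tau\|v-y\|}{\sqrt n}.$$

This tends to zero in probability if $\tau\to\infty$ slowly enough. It remains to show that the network can output $\tau v$.

**Part (1).** If also $\sum_kw_k=0$, then $v=\frac nm\sum_kw_k(g+h_k)$ lies in $V_1$.

When there is an ungated neuron, give each gated neuron the coefficient $1/\sum_la_l$. Give the ungated neuron the negative of their sum.

Otherwise all $a_k\ge1$, and

$$\frac{A_1}{H_1}-1=\frac1{2K_1^2}\sum_{k,l}\frac{(a_k-a_l)^2}{a_ka_l}\le\frac1{K_1}\sum_k(a_k-A_1)^2.$$

By hypothesis the last sum is $\Omega(K)$. So the coefficients

$$w_k=\frac{a_k-A_1}{\sum_l(a_l-A_1)^2}$$

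have all the required properties.

**Part (2).** In context $a$, give each hidden neuron the weights that produce $u_a\in V_0$ in place of $g+u_a$. These weights are $O(\sqrt{K/n})$, and neuron $k$ now outputs $h_k$. Take $w_k=1/((C-1)K_1)$. The output weights $\tau nw_k/m$ are $O(\tau n/K^2)$, which is at most one when $\tau$ grows slowly. $\blacksquare$
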